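# A short proof of consistency for the local likelihood direction estimator in generalized linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GSIM method of Lambert-Lacroix and Peyre estimates the direction of a generalized linear single-index model by averaging local likelihood gradients. We give a short, self-contained proof of its consistency. A quadratic upper bound on the local likelihood and an elementary exponential inequality replace the asymptotic linear representation, the moment expansions and the discretization of the original argument. Every dimension, polynomial order and bandwidth of the original theorem is covered, and we also obtain existence of the local maximizers and almost sure convergence. We work under the original hypotheses and two conditions that the original proof uses without listing them: the kernel is bounded, and the local moment matrices are uniformly invertible. Two examples show that the theorem is false if either condition is omitted.

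**Keywords:** Average derivative; Concavity; Consistency; Generalized linear single-index models; Local likelihood.

## 1 Introduction

In a single-index model, the gradient of the regression function is everywhere parallel to the index direction. Averaging estimated gradients is therefore a natural way to reduce the dimension (Härdle and Stoker [9]). For categorical responses, Lambert-Lacroix and Peyre [12] estimated these gradients by local likelihood, in the sense of Fan *et al.* [7]. They called the procedure GSIM and applied it to the classification of microarray data. Their main theoretical result, Theorem 1 of [12], is the consistency of the estimated direction.

The difficulty is that the estimator averages $n$ implicitly defined local fits. A single fit that is very large, or that does not exist, can spoil the average. The proof in [12] controls the fits through a linear representation that is uniform over the support of the covariates. It relies on the convexity lemma of Pollard [14] and on a lemma of Carroll *et al.* [4]. We know of no other proof of this theorem.

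Related estimators have been studied in several works. Claeskens and Van Keilegom [5] constructed confidence bands for local likelihood curves and their derivatives. Kong *et al.* [11] obtained a uniform Bahadur representation for local polynomial M-regression with a Lipschitz kernel. Muia [13] used empirical processes to obtain uniform rates for local likelihood estimators of copula parameters. Closer to GSIM, Quach and Li [15] proved consistency of an outer product of local likelihood gradients. Their assumptions include a smooth kernel and a compact set of local coefficients. Ahmad *et al.* [1] studied a penalized nearest-neighbor estimator of the gradient at a fixed point.

In this paper, we observe that consistency needs no approximation of the local maximizer and no uniform convergence over the support. An inequality at the $n$ sample points is enough. Near the tangent plane of the true predictor, the local likelihood lies below a concave quadratic function. Its coefficients are finitely many sums of independent variables, and one exponential bound controls them all.

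These tools are classical. Trapping the maximizer of a concave function inside a sphere is the argument of Fahrmeir and Kaufmann [6] and of Hjort and Pollard [10, Lemma 2]. Entrywise exponential bounds for a local Gram matrix are used for least squares by Audibert and Tsybakov [3], and the bound we derive is a weak form of Bernstein's inequality. Our contribution is to reduce the theorem to these two steps, and to show that the two unlisted conditions of [12] cannot be dropped.

Section 2 describes the model. Section 3 gives the estimator, the conditions and the theorem, and compares the two proofs. Section 4 contains the two counterexamples. The whole proof of the theorem is in Section 5, which does not depend on Section 4.

## 2 Model and Notations

### 2.1 Notations

For $\underline k\in\mathbb N^p$ and $u\in\mathbb R^p$, we write $|\underline k|=\sum_j k_j$ and $u^{\underline k}=\prod_j u_j^{k_j}$. Let $\mathcal A_q=\{\underline k:|\underline k|\le q\}$, and let
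$$R(u)=(u^{\underline k})_{\underline k\in\mathcal A_q}$$
be the vector of monomials of degree at most $q$. The canonical basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. The letter $C$ denotes a finite constant that may change from line to line. It depends neither on $n$ nor on the point where a fit is computed.

### 2.2 Generalized linear models

The observations $(X_i,Y_i)$, $i\ge1$, are independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Given $X=x$, the response has the exponential family density
$$\exp\left\{\frac{y\theta(x)-b(\theta(x))}{a(\phi)}+c(y,\phi)\right\}\tag{1}$$
with respect to a fixed measure. Its mean is $\mu(x)=b'(\theta(x))$. For a link function $g$ with inverse $m=g^{-1}$, the predictor is $\eta=g\circ\mu$.

Put $\vartheta=(b')^{-1}\circ m$, so that $\theta=\vartheta\circ\eta$. Let $l(u,y)$ be the logarithm of (1) with $\vartheta(u)$ in place of $\theta(x)$, and let $l_1,l_2$ be its first two derivatives in $u$. In particular,
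$$l_1(u,y)=\vartheta'(u)\{y-m(u)\}/a(\phi).\tag{2}$$

### 2.3 Generalized linear single-index models

In a single-index model, $\mu(x)$ depends on $x$ only through one linear form. Following [12], the parameter to be estimated is
$$\beta=\mathbb E[\nabla\mu(X)]=\mathbb E[m'(\eta(X))\nabla\eta(X)].$$
When it is nonzero, this vector gives the index direction. Only its definition is used below.

## 3 Estimation method

### 3.1 Binary and other scalar responses

Let $K$ be a kernel on $\mathbb R^p$, $h$ a bandwidth and $q$ a polynomial order. Step A of GSIM is the following.

**Algorithm 1** ([12]). *For each $x\in\{X_1,\dots,X_n\}$, let $(\hat a_{\underline k})_{\underline k\in\mathcal A_q}$ maximize*
$$\sum_{i=1}^n l\Big(\sum_{\underline k\in\mathcal A_q}a_{\underline k}(X_i-x)^{\underline k},\,Y_i\Big)\,K\Big(\frac{X_i-x}{h}\Big).\tag{3}$$
*Set $\hat\eta(x)=\hat a_{\underline 0}$ and $\widehat{\nabla\eta}(x)=(\hat a_{e_1},\dots,\hat a_{e_p})^T$. Return*
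$$\hat\beta=\frac1n\sum_{j=1}^n m'(\hat\eta(X_j))\,\widehat{\nabla\eta}(X_j).$$

**Conditions.** The first seven are those listed in [12].

1. The law of $X$ has a density $f$, and its support $S_X$ is compact.
2. On $S_X$, the predictor $\eta$ is of class $C^{q+2}$, and $f$ and $\rho$ are of class $C^1$, where $\rho(x)=\{g'(\mu(x))^2\,\mathrm{Var}(Y|X=x)\}^{-1}$.
3. For all real $u$ and all $y$ in the range of $Y$, $l_2(u,y)<0$.
4. The score $l_1$ is bounded, and $m''$ is bounded and continuous.
5. Neither $\mathrm{Var}(Y|X=x)$ nor $g'(\mu(x))$ vanishes on $S_X$, and $\inf_{S_X}\rho f>0$.
6. The kernel $K$ is a probability density that vanishes outside a compact set. The bandwidth $h$ is a positive constant times $n^{-\alpha}$, and $nh^{p+2}\to\infty$.
7. For some $\delta>0$, $\ \dfrac{1-2\delta}{2q+p+2}<\alpha<\dfrac{1-2\delta}{p+2}$.

The next two are used in the proof of [12], although they are absent from its list.

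8. The kernel $K$ is bounded.
9. There is $\lambda_0>0$ such that, for all large $n$ and all $x\in S_X$,
$$\Gamma_x:=\int_{\{u:\ x+hu\in S_X\}}R(u)R(u)^TK(u)\,du\ \succeq\ \lambda_0\,\mathrm{Id}.$$

Both enter in Section 5.2 of [12]. Condition 8 provides the constant $M$ that bounds the summands in Bernstein's inequality. Condition 9 is equivalent to the boundedness of the constants $D_{\underline k,\underline l}=\sup_x(\Sigma_x^{-1})_{\underline k,\underline l}$ used there, since $\Sigma_x=\rho(x)f(x)\Gamma_x$. This boundedness is attributed in [12] to Condition 5, which controls only the scalar factor $\rho f$.

The proof in [12] also takes $S_X$ to be a hypercube. In that case, Condition 9 says exactly that $K$ gives positive mass to each orthant. Indeed, for small $h$, the domain of integration always contains the part of the support of $K$ in one orthant, and at a vertex only that part contributes. Moreover, a nonzero polynomial vanishes only on a null set. For a hypercube, Condition 9 thus amounts to the existence of the inverses $\Sigma_x^{-1}$ that appear in Lemma 1 of [12].

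We record what is needed from Conditions 1–7. The density $f$ is bounded above and away from zero on $S_X$. The function $\vartheta$ is $C^2$, so $l_2$ is continuous. Condition 7 gives $q\ge1$ and $0<\alpha<1/(p+2)$. Finally, as in [12], smoothness on $S_X$ is understood in the usual sense that Taylor's formula holds there. We use it only in the form
$$|\eta(z)-\eta(x)-\nabla\eta(x)^T(z-x)|\le C\|z-x\|^2,\qquad x,z\in S_X.\tag{4}$$

**Theorem 1** (*Consistency of $\hat\beta$*). *Assume Conditions 1–9. Almost surely, each of the $n$ criteria (3) has a unique maximizer for all large $n$, and $\hat\beta\to\beta$. In particular, whatever value is assigned to $\hat\beta$ when a maximizer is missing or not unique,*
$$\forall\epsilon>0,\qquad \lim_{n\to\infty}P(\|\hat\beta-\beta\|>\epsilon)=0.$$

The proof is in Section 5.

### 3.2 Multicategorial outcomes

The extension to the multinomial logistic model, mentioned in [12], needs only a change of notation. Assume Conditions 1 and 6–9, that $f$ is bounded above and away from zero on $S_X$, and that the $G$ components of $\eta$ are $C^2$. Here $l(u,y)=y^Tu-\log(1+\sum_k e^{u_k})$. Its gradient $y-m(u)$ is bounded, and on any compact set its Hessian is at most $-\kappa\,\mathrm{Id}_G$ for a constant $\kappa>0$. Section 5 applies with
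$$W_x=\sum_i w_i\{Y_i-m(\bar\eta_i)\}\otimes R_i,\qquad A_x=\kappa\sum_i w_i\,\mathrm{Id}_G\otimes R_iR_i^T,$$
and gives almost sure convergence of all $G$ estimated directions.

### 3.3 Comparison with the original proof

The proof in [12] has five stages:

- a third-order expansion of the likelihood, with identification of the limiting Hessian;
- a uniform linear representation of the maximizer, through the lemmas of [14] and [4];
- expansions of the mean and covariance of the score;
- a discretization of $S_X$, followed by Bernstein's inequality;
- a decomposition of $\hat\beta-\beta$ into linear and remainder terms.

Below, a deterministic inequality (Lemma 1) replaces the first two stages. The moment expansions are not needed, because the bound (4) already makes the bias $o(h)$ for every $q$. Conditioning on the observation at the center of each window removes the discretization, so no continuity of the kernel is involved. The last stage becomes a Lipschitz bound. No result on M-estimation or on uniform convergence is quoted.

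## 4 Examples

This section explains why Conditions 8 and 9 appear in Theorem 1.

**Proposition 1.** *Conditions 1–8 do not imply that $\hat\beta\to\beta$ in probability. Neither do Conditions 1–7 together with Condition 9.*

In both examples, $p=q=1$, $h=n^{-1/4}$ and the link is logistic. The covariate is uniform on a compact set, and $Y$ is a Bernoulli variable independent of $X$. Thus $\eta$ is constant, $\beta=0$, and Conditions 1–7 hold with $\delta=1/10$. When a local maximizer is missing or not unique, its term in $\hat\beta$ may be given any value that depends only on the data in its window.

### 4.1 A degenerate support

Take $K=\frac12\mathbb 1_{[-1,1]}$, $P(Y=1)=1/2$, $n_k=2^{8k}$ and
$$S_X=[-1,0]\cup\bigcup_{k\ge2}J_k,\qquad J_k=[2^{-k},\,2^{-k}+1/n_k].$$
For $n=n_k$, the bandwidth $h=4^{-k}$ exceeds the length of $J_k$ and is smaller than its distance to the rest of $S_X$. A window centered in $J_k$ therefore contains exactly the observations in $J_k$, and no other window meets $J_k$.

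Let $E_k$ be the event that $J_k$ contains exactly three observations and that their labels alternate from left to right. By the Poisson limit of the binomial law, $P(E_k)$ has a positive limit. On $E_k$, rescale these three covariates to $V_i=n(X_i-2^{-k})\in[0,1]$. The three windows share one ordinary logistic fit $a_0+a_1V$, which exists and is unique because the classes overlap [2]. Their total contribution to $\hat\beta$ is
$$T=a_1\sum_{i=1}^3m'(a_0+a_1V_i).$$
The law of $T$ given $E_k$ does not depend on $k$. By the likelihood equations, $a_1=0$ only if the middle point is the midpoint of the other two, which has probability zero. Hence there is $\epsilon>0$ such that $P(E_k,\ |T|>\epsilon)\ge\epsilon$ for large $k$.

Switching the labels in $J_k$ preserves this event and the law of the sample. It changes $T$ into $-T$ and leaves the other terms of $\hat\beta$ unchanged. At least one of the two resulting values of $|\hat\beta|$ is at least $|T|$. So $P(|\hat\beta|>\epsilon)\ge\epsilon/2$ for $n=n_k$ and large $k$. This proves the first assertion.

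### 4.2 An unbounded kernel

Take $S_X=[0,1]$, $P(Y=1)=1/4$ and, up to a normalization that does not affect the estimator,
$$K=\mathbb 1_{[-1,1]}+\sum_{k\ge1}2^{-k}d_k^{-1}\,\mathbb 1_{(1,\,1+d_k]}.$$
Condition 9 holds. The widths $d_k\in(0,1]$ of the spikes will be chosen inductively.

Fix $k$ and $d_1,\dots,d_{k-1}$. Delete the spikes after the $k$-th, and let $d_k=M/(nh)$ vary with $n$, where $M=n^{1/8}$. We first show that $\hat\beta\to-\infty$ in probability for this sequence of kernels. Constants may depend on the fixed quantities.

*Expansion of the estimator.* Put $U_{ij}=(X_i-X_j)/h$, $w_{ij}=K(U_{ij})/(nh)$ and $r=(\log n/M)^{1/2}$. The weights are at most $C/M$. For $i\ne j$, their conditional mean given either $X_i$ or $X_j$ is at most $C/n$. The proofs of Lemmas 1 and 2 therefore apply with the weight bound $C/M$ in place of $C/N$. With probability tending to one, all the maximizers $\hat t=(\hat t_0,\hat t_1)$ of Section 5 satisfy $\|\hat t\|\le Cr$.

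Let $F$ be the event that, for all $j$ and $0\le\ell\le3$,
$$\Big|\sum_iw_{ij}U_{ij}^\ell-\int_{\{u:\ X_j+hu\in[0,1]\}}u^\ell K(u)\,du\Big|\le Cr.$$
It depends only on the covariates, and (9) gives $P(F)\to1$. In window $j$, the weighted least squares slope of a vector $(z_i)$ on $(U_{ij})$ is $\sum_iv_{ij}z_i$, where
$$v_{ij}=\frac{w_{ij}(U_{ij}-\bar U_j)}{\sum_{i'} w_{i'j}(U_{i'j}-\bar U_j)^2}$$
and $\bar U_j$ is the weighted mean. On $F$, Condition 9 gives $|v_{ij}|\le Cw_{ij}$.

Let $B_j=\sum_iv_{ij}Y_i$ and $\gamma_j=\sum_iv_{ij}U_{ij}^2$. The likelihood equations in window $j$ and Taylor's formula give
$$B_j=\sum_iv_{ij}\,m(\eta+\hat t_0+\hat t_1U_{ij})=m'(\eta+\hat t_0)\hat t_1+\tfrac12m''(\eta)\gamma_j\hat t_1^2+O(r^3).$$
In particular, $B_j=O(r)$ and $\hat t_1=B_j/m'(\eta)+O(r^2)$, uniformly in $j$. Averaging over $j$, we obtain
$$h\hat\beta=\frac1n\sum_jB_j-\frac{m''(\eta)}{2m'(\eta)^2}\,\frac1n\sum_j\gamma_jB_j^2+O_P(r^3),\qquad m''(\eta)>0.\tag{5}$$

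*The linear term.* We have $B_j=\sum_iv_{ij}(Y_i-1/4)$. Given covariates in $F$, the first average in (5) is centered, with variance at most $Cn^{-2}\sum_i(\sum_jw_{ij})^2$. Conditioning on $X_i$ shows that $\mathbb E(\sum_jw_{ij})^2\le C$. This average is therefore $O_P(n^{-1/2})$.

*The quadratic term.* Call $j$ interior if $X_j\in[2h,1-2h]$. The other indices contribute $O_P(hr^2)$ to (5). On $F$, uniformly over interior $j$, the weighted moments converge to those of Lebesgue measure on $[-1,1]$ plus a measure on $[1,2]$ with moments $\sigma_\ell$, where $0<\sigma_0\le1$. Hence $\bar U_j\to\sigma_1/(2+\sigma_0)\le2/3$. The limit of $\gamma_j$ has the sign of
$$(2+\sigma_0)\sigma_3-\sigma_1(\tfrac23+\sigma_2),$$
which is positive because $\sigma_3\ge\sigma_1>0$ and $\sigma_0\sigma_3\ge\sigma_1\sigma_2$.

With probability tending to one, $F$ holds, the index $1$ is interior, and at least $M/2$ of the $U_{i1}$ lie in $(1,1+d_k]$. Each of these has $v_{i1}\ge1/(CM)$. Given such covariates, $B_1$ is a sum of independent centered terms bounded by $C/M$, with total variance at least $1/(CM)$. By the Berry–Esseen theorem [8, Section XVI.5], its standardized distribution function is within $CM^{-1/2}$ of the standard normal one. Thus $P(|B_1|\le M^{-3/5})\to0$.

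By exchangeability and Markov's inequality, with probability tending to one at least half of the indices are interior and satisfy $B_j^2>M^{-6/5}$. Since $n^{-1/2}+hr^2=O(r^3)$, (5) gives
$$h\hat\beta\le-M^{-6/5}/C+O_P(r^3).$$
As $r^3=o(M^{-6/5})$ and $h=M^{-2}$, it follows that $\hat\beta\to-\infty$ in probability.

*Choice of the widths.* Starting from $n_0=1$, choose $n_k>n_{k-1}$ so large that $d_k=n_k^{-5/8}\le1/(4n_{k-1}^2)$ and that the kernel with $k$ spikes gives $P(\hat\beta<-1)\ge3/4$ at $n=n_k$. At this sample size, the probability that some $U_{ij}$ falls in a later spike is at most $n_k^2d_{k+1}\le1/4$. The full kernel therefore gives $P(\hat\beta<-1)\ge1/2$ at every $n_k$. This proves the second assertion. ∎

## 5 Appendix

We prove two lemmas in Section 5.1 and deduce Theorem 1 in Section 5.2. Conditions 1–9 are in force and $n$ is large. Put
$$N=nh^p,\qquad r=\sqrt{\log n/N}.$$
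Since $0<\alpha<1/(p+2)$, we have $h\to0$ and $r/h\to0$.

### 5.1 Proof of two lemmas

For $x\in S_X$, write
$$w_i=\frac1NK\Big(\frac{X_i-x}h\Big),\qquad R_i=R\Big(\frac{X_i-x}h\Big),\qquad\bar\eta_i=\eta(x)+\nabla\eta(x)^T(X_i-x).$$
Since $q\ge1$, an invertible affine change of the coefficients turns (3), divided by $N$, into
$$L_x(t)=\sum_{i=1}^nw_i\,l(\bar\eta_i+t^TR_i,\,Y_i).$$
A maximizer $\hat t$ of $L_x$ gives the estimation errors directly:
$$\hat\eta(x)-\eta(x)=\hat t_{\underline0},\qquad\widehat{\nabla\eta}(x)-\nabla\eta(x)=h^{-1}(\hat t_{e_1},\dots,\hat t_{e_p})^T.\tag{6}$$

Whenever $w_i>0$, the compact support of $K$ and (4) give
$$\|R_i\|\le C,\qquad|\bar\eta_i-\eta(X_i)|\le Ch^2.\tag{7}$$
So a fixed compact interval $I$ contains $\eta(S_X)$ and all the values $\bar\eta_i+t^TR_i$ with $w_i>0$ and $\|t\|\le1$. Let
$$\kappa(y)=\min\Big\{1,\ \min_{u\in I}|l_2(u,y)|\Big\},$$
which is positive on the range of $Y$ by Condition 3. Define
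$$W_x=\sum_{i=1}^nw_i\,l_1(\bar\eta_i,Y_i)R_i,\qquad A_x=\sum_{i=1}^nw_i\,\kappa(Y_i)R_iR_i^T.$$

**Lemma 1.** *Let $\lambda>0$. If $A_x\succeq\lambda\,\mathrm{Id}$ and $\|W_x\|<\lambda/2$, then $L_x$ has a unique maximizer $\hat t$, and $\|\hat t\|\le2\|W_x\|/\lambda$.*

**Proof.** Since $A_x$ is invertible, the vectors $R_i$ with $w_i>0$ span the coefficient space. By Condition 3, $L_x$ is then strictly concave. For $\|t\|\le1$, Taylor's formula gives
$$L_x(t)-L_x(0)\ \le\ W_x^Tt-\tfrac12t^TA_xt\ \le\ \|t\|\Big(\|W_x\|-\frac\lambda2\|t\|\Big).\tag{8}$$
Thus $L_x<L_x(0)$ on the unit sphere and, by concavity, outside it as well. The maximum is therefore attained at a unique point $\hat t$ of the unit ball. At this point the left side of (8) is nonnegative, which gives the bound. ∎

**Lemma 2.** *There are constants $\lambda>0$ and $C$ such that, with probability at least $1-Cn^{-2}$,*
$$A_{X_j}\succeq\lambda\,\mathrm{Id}\quad\text{and}\quad\|W_{X_j}\|\le C(h^2+r)\qquad\text{for all }j=1,\dots,n.$$

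**Proof.** Fix $j$, work conditionally on $(X_j,Y_j)$, and put $x=X_j$. The $n$ summands of $W_x$, and those of $A_x$, are then independent, the $j$-th being constant. Since $K$ and $f$ are bounded,
$$w_i\le\frac CN\quad\text{for all }i,\qquad\mathbb Ew_i=\frac1n\int K(u)f(x+hu)\,du\le\frac Cn\quad\text{for }i\ne j.$$

*Means.* For $i\ne j$ with $w_i>0$, (2) and (7) give
$$\big|\mathbb E[l_1(\bar\eta_i,Y_i)\,|\,X_i]\big|\le C\,|m(\eta(X_i))-m(\bar\eta_i)|\le Ch^2.$$
Adding the $j$-th summand, we get $\|\mathbb EW_x\|\le Ch^2+C/N\le C(h^2+r)$.

The density (1) is continuous in the covariate. By Fatou's lemma, the positive function $z\mapsto\mathbb E[\kappa(Y)|X=z]$ is lower semicontinuous, so it has a minimum $\kappa_0>0$ on $S_X$. Dropping the $j$-th summand and using Condition 9, we obtain, for a fixed $\lambda>0$,
$$\mathbb EA_x\ \succeq\ \frac{n-1}n\,\kappa_0\,\big(\inf_{S_X}f\big)\,\Gamma_x\ \succeq\ 2\lambda\,\mathrm{Id}.$$

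*Deviations.* Every entry of $W_x$ or $A_x$ is a sum $S=\sum_i\xi_i$ of independent variables with $|\xi_i|\le Cw_i$. Hence $|\xi_i|\le C/N$ and $\sum_i\mathbb E\xi_i^2\le C_1/N$ for a constant $C_1$. Take $s=\pm Nr$, so that $|s\xi_i|\le Cr\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{s\xi_i}\le\exp(s\,\mathbb E\xi_i+s^2\,\mathbb E\xi_i^2)$, and therefore
$$\mathbb Ee^{s(S-\mathbb ES)}\le e^{C_1Nr^2}=n^{C_1}.$$
As $|s|r=\log n$, Markov's inequality gives
$$P\big(|S-\mathbb ES|>(C_1+3)r\big)\le2n^{-3}.\tag{9}$$

The number of entries is fixed and $r\to0$. So both assertions hold at $X_j$ outside an event of conditional probability at most $Cn^{-3}$. Integrating over $(X_j,Y_j)$ and summing over $j$ proves the lemma. ∎

### 5.2 Proof of Theorem

By Lemma 2 and the Borel–Cantelli lemma, almost surely for all large $n$, Lemma 1 applies at every $X_j$. Each local maximizer then exists, is unique, and satisfies $\|\hat t\|\le C(h^2+r)$. By (6),
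$$\max_{j\le n}\Big\{|\hat\eta(X_j)-\eta(X_j)|+\|\widehat{\nabla\eta}(X_j)-\nabla\eta(X_j)\|\Big\}\le C\Big(h+\frac rh\Big).$$
The map $(u,v)\mapsto m'(u)v$ is Lipschitz on bounded sets, and $\eta$ and $\nabla\eta$ are bounded on $S_X$. It follows that
$$\Big\|\hat\beta-\frac1n\sum_{j=1}^nm'(\eta(X_j))\nabla\eta(X_j)\Big\|\le C\Big(h+\frac rh\Big)\longrightarrow0.$$
By the strong law of large numbers, the average on the left converges almost surely to $\beta$. ∎
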